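\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Degeneracy breaking has a capacity:\\ feedback alignment with many outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct feedback alignment (DFA) trains a network by sending its errors through a fixed random matrix. Refinetti, d'Ascoli, Ohana and Goldt explained its success by \emph{degeneracy breaking}: a task has many equivalent solutions, and DFA selects one that agrees with the feedback. Their analysis treats a sigmoidal student with a single output, learning a teacher with the same number $M$ of hidden units. We prove the selection rule in that setting, and find, up to a constant factor, the number of outputs $d$ for which the mechanism survives. For $d=1$, exactly $M!$ of the $2^MM!$ global minima attract the dynamics, and all the others repel it. For random teachers with $d\le c\sqrt{M\log M}$, an attracting minimum exists with high probability. For $d\ge C\sqrt{M\log M}$, with high probability \emph{every} global minimum repels. The test error then fails to converge to zero from every non-degenerate initial condition, at every learning rate. Finally, $d$ additional hidden units restore an attracting solution, whatever the value of $d$.
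\end{abstract}

\section*{Introduction}

To improve a hidden unit, a learning rule needs to know how that unit affects the error at the output. Consider a two-layer network $\hat y=\sum_{k=1}^K v_k\,g(w_k\cdot x)$ with outputs in $\R^d$ and error $e=\hat y-y$. Back-propagation (BP) sends unit $k$ the signal $v_k\cdot e$, so it needs access to the forward weights $v_k$. Feedback alignment \cite{lillicrap} sends $F_k\cdot e$ instead, where $F_k\in\R^d$ is drawn at random and never changed:
\begin{equation}\label{eq:dfa}
\Delta w_k\propto-\delta_k\,x,\qquad \Delta v_k\propto-g(w_k\cdot x)\,e,\qquad
\delta_k=(F_k\cdot e)\,g'(w_k\cdot x).
\end{equation}
With one hidden layer, this rule coincides with DFA \cite{nokland}.

The hidden updates are useful when the $v_k$ resemble the $F_k$, but the $v_k$ must also fit the data. Refinetti et al.\ \cite{refinetti} proposed that symmetry reconciles these demands. If $g$ is odd, permuting the hidden units and flipping their signs does not change the network function. They argued that, among the resulting copies of a teacher, DFA converges to the one best aligned with the feedback. Their evidence is an early-time expansion, an analysis of fixed points, and simulations. The analytical part is for $d=1$.

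A sign flip fully aligns two scalars, but does little for two vectors. We ask for how many outputs the symmetries of a network suffice, and find that the answer is of order $\sqrt{M\log M}$.

\paragraph{Related Work}
The closest work is \cite{refinetti}, which adapts the order-parameter equations of online learning \cite{saad,biehl,goldt} to DFA. Teacher-student models of feedback alignment were also studied by Eilers \cite{eilers}, and Srinivasan et al.\ \cite{srinivasan} extended the scalar-output equations to adaptive feedback. Chu and Bacho \cite{chu} proposed viewing alignment as a stability condition on fixed points, a viewpoint that we adopt.

Convergence has been proved for linear networks under various assumptions \cite{lillicrap,baldi,girotti} and for very wide two-layer networks \cite{song}. Conservation laws are known for ReLU networks \cite{robertson}. On the negative side, Garg and Vempala \cite{garg} showed that feedback alignment can be suboptimal for matrix factorisation when the student's rank is too small. Recent papers study low-rank updates \cite{boeshertz} and transient saturation \cite{reddy}. The failure we exhibit is of another kind: it is permanent, and it affects a student that can represent its target exactly. To our knowledge, no threshold in the number of outputs was known.

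The stability of random matrices is a classical question \cite{may}. For Gaussian matrices with i.i.d.\ entries, large deviations of the spectrum follow from the explicit eigenvalue density \cite{baz}; see \cite{halfplane} for confinement to a half-plane. Our matrices are low-rank products plus a \emph{dependent} diagonal, and we do not have such a density.

\paragraph{Contributions}
\begin{enumerate}
\item For one output, we prove the sign rule predicted in \cite{refinetti}, for all teachers with linearly independent hidden weights. We also show that an attracting minimum need not maximise the alignment over permutations (Theorem~\ref{thm:one}).
\item We extend degeneracy breaking to $d\le c\sqrt{M\log M}$ outputs (Theorem~\ref{thm:few}).
\item We prove that this range is optimal up to the constant. Beyond it, all global minima repel (Theorem~\ref{thm:many}).
\item We show that a student with $M+d$ hidden units has an attracting solution for almost every feedback matrix (Theorem~\ref{thm:over}).
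\end{enumerate}

\section{A selection rule for global minima}\label{sec:setup}

We use the teacher-student model of \cite{refinetti}, with $d$ outputs and $g(s)=\mathrm{erf}(s/\sqrt2)$. Inputs are standard Gaussian in $\R^N$. Labels are $y=\sum_{m=1}^M a_m\,g(u_m\cdot x)$, with non-zero $a_m\in\R^d$. The matrices $A$, $V$ and $F$ have rows $a_m$, $v_k$ and $F_k$, and the test error is $\epsilon_g=\frac12\E|e|^2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\paragraph{Equations of motion}
Put $\lambda_k=w_k\cdot x$ and $\nu_m=u_m\cdot x$. The order parameters are $Q=\E\lambda\lambda^\top$, $R=\E\lambda\nu^\top$ and $T=\E\nu\nu^\top$. We assume $T\succ0$. A teacher with random, normalised hidden weights has $T=I$ in the limit $N\to\infty$. We study
\begin{equation}\label{eq:ode}
\dot R=-\E[\delta\nu^\top],\qquad
\dot Q=-\E[\delta\lambda^\top+\lambda\delta^\top]+\eta\,\E[\delta\delta^\top],\qquad
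\dot v_k=-\E[g(\lambda_k)\,e].
\end{equation}
For $d=1$ these are the equations of \cite{refinetti} for online DFA with learning rate $\eta$, with time rescaled by $\eta$. For general $d$, the only change is that $F_ke$ becomes $F_k\cdot e$. At $\eta=0$ they describe the averaged flow of \eqref{eq:dfa} exactly, for every finite $N$.

We take $(R,S,V)$ as the state, where
\[
S=Q-RT^{-1}R^\top\succeq0
\]
is the Gram matrix of the components of the $w_k$ orthogonal to the teacher's weights. A trajectory is \emph{non-degenerate} if $S(0)\succ0$. Gaussian initial weights of any positive variance satisfy this almost surely when $N\ge K+M$, and also in the limit $N\to\infty$.

\paragraph{Attracting and repelling minima}
We call a zero-error state
\begin{itemize}
\item \emph{attracting} if, for all small enough $\eta\ge0$, every trajectory that starts near it converges exponentially fast to a nearby zero-error state (the state itself, if it is isolated);
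\item \emph{repelling} if it has a neighbourhood in which no non-degenerate trajectory, for any $\eta\ge0$, stays for all large times.
\end{itemize}
In the matched case $K=M$ there are exactly $2^MM!$ zero-error states. They are $(R,S,V)=(PT,0,PA)$, where $P$ is a signed permutation matrix (Lemma~\ref{lem:ident}).

\subsection{With one output, the signs decide}

\begin{theorem}\label{thm:one}
Let $d=1$, $K=M$, $T\succ0$, and $F_k\ne0$ for all $k$. A global minimum is attracting if $F_kv_k>0$ for all $k$, and repelling otherwise. Thus exactly $M!$ minima attract. For every $\eta\ge0$, every non-degenerate trajectory with $\epsilon_g\to0$ converges to one of these $M!$ minima.
\end{theorem}

The proof is in App.~\ref{app:stab}. If the $|a_m|$ are all equal, these $M!$ minima are exactly the ones that maximise the overlap $\sum_kF_kv_k$, as predicted in \cite{refinetti}. If the $|a_m|$ are distinct and so are the $|F_k|$, only one of them maximises it. All the others still have open basins of attraction.

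\section{How many outputs can degeneracy breaking handle?}\label{sec:few}

From now on $T=I$. Permuting or negating the triples $(w_k,v_k,F_k)$ is a symmetry of \eqref{eq:dfa}. So the minimum $P$ under feedback $F$ behaves like the minimum $P=I$ under feedback $P^\top F$. We therefore work at $P=I$, and regard a choice of minimum as a signed permutation of the rows of $F$. For a standard Gaussian $\nu$, set
\[
\alpha=(\E g'(\nu))^2=\frac1\pi,\qquad
\beta=\operatorname{Var}g'(\nu)=\frac{2/\sqrt3-1}{\pi},\qquad
D_k=F_k\cdot a_k,\qquad D=\diag(D_k).
\]
Perturbations orthogonal to the teacher evolve, to first order, by $\dot r=-B_*r$, where
\begin{equation}\label{eq:B}
B_*=\alpha FA^\top+\beta D
\end{equation}
(App.~\ref{app:stab}). Sign flips make $D$ positive. The term $FA^\top$ couples the units, and needs more than that.

\subsection{Stability follows from collective alignment}

When all $D_k>0$, define the $d\times d$ matrices
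\[
X(z)=\sum_{k=1}^M\frac{a_kF_k^\top}{\beta D_k+z},\qquad \re z\ge0 .
\]
The following criterion asks that they be nearly proportional to the identity. It is a non-linear counterpart of the condition placed in \cite{refinetti} on the alignment matrices of linear networks.

\begin{proposition}\label{prop:crit}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $K=M$, $T=I$ and all $D_k>0$. Suppose that for every $z$ with $\re z\ge0$ there is a complex $\mu$ with $\re\mu\ge0$ and
\begin{equation}\label{eq:crit}
\|\mu X(z)-I\|\le\varepsilon_0,\qquad
\max_k\frac{|\mu|\,|a_k|\,|F_k|}{|\beta D_k+z|}\le\varepsilon_0 .
\end{equation}
Then the minimum $P=I$ is attracting.
\end{proposition}

\subsection{Permutations supply the alignment}

\begin{theorem}\label{thm:few}
There is an absolute constant $c_0>0$ with the following property. Let $K=M$ and $T=I$. Let $A$ and $F$ be independent, each with i.i.d.\ centred Gaussian entries of any positive variance. If
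\[
1\le d\le c_0\sqrt{M\log M},
\]
then some global minimum, with $F_k\cdot v_k>0$ for all $k$, is attracting. This holds with probability tending to one as $M\to\infty$, uniformly in $d$.
\end{theorem}

The proofs are in Apps.~\ref{app:crit} and~\ref{app:few}. Here is the heuristic behind the scale. With unit variances, the eigenvalues of $A^\top F$ fill a disc of radius $\sqrt{Md}$. Pairing each $a_k$ with a well-chosen feedback vector gives $D_k$ of order $\sqrt{d\log M}$. This moves the centre of the disc to $\sum_kD_k/d$, which is of order $M\sqrt{\log M/d}$. The disc clears the imaginary axis when $d^2\lesssim M\log M$.

\section{What happens when the symmetries run out?}\label{sec:many}

\subsection{With many outputs, every minimum repels}

The heuristic concerns a single pairing. Among $2^MM!$ candidates, another might be stable because its spectrum has an unusual shape. The next theorem excludes this, for every well-conditioned teacher.

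\begin{theorem}\label{thm:many}
For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $K=M\ge2$ and $T=I$. Let $A$ be a fixed matrix of rank $n$ such that
\[
\|A\|_F^2\ge\frac n\kappa\,\|A\|^2,\qquad n\ge C_\kappa\sqrt{M\log M}.
\]
If $F$ has i.i.d.\ centred Gaussian entries of positive variance, then with probability at least $1-1/M$ all $2^MM!$ global minima are repelling. On this event there is $\epsilon_*=\epsilon_*(A,F)>0$ such that
\[
\limsup_{t\to\infty}\epsilon_g(t)\ge\epsilon_*
\]
for every $\eta\ge0$ and every non-degenerate trajectory.
\end{theorem}

A Gaussian $A$ has rank $\min(d,M)$. With high probability it satisfies the first hypothesis with $\kappa=18$, since at unit variance $\|A\|^2\le9\max(d,M)$ and $\|A\|_F^2\ge Md/2$. For random teachers, Theorems~\ref{thm:few} and~\ref{thm:many} therefore place the end of degeneracy breaking at
\[
d\asymp\sqrt{M\log M}.
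\]
Beyond this scale, even the minimum of maximal alignment repels. The obstruction is specific to fixed feedback. Under BP the linearised dynamics are governed by positive definite Gram matrices, and every global minimum attracts.

The proof (App.~\ref{app:many}) shows that, outside one exceptional event, each minimum fails to repel with probability at most $4e^{-cn^2}$. This outweighs the number $e^{O(M\log M)}$ of minima. The main step is that stability would force about $n$ coefficients of the characteristic polynomial of $B_*$ to be exponentially small at once.

\subsection{Over-parametrisation restores a stable solution}

\begin{theorem}\label{thm:over}
Let $T=I$ and $K=M+d$, with $M$, $d$ and $A$ arbitrary. For Lebesgue-almost every $F$ there is an attracting zero-error state. In it, the first $M$ student units copy the teacher's units up to sign, in any prescribed order.
\end{theorem}

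The other $d$ units have zero incoming weights and large outgoing weights. They contribute nothing to the function at the minimum, but they damp the collective modes created by $FA^\top$ (App.~\ref{app:crit}). Refinetti et al.\ found that ReLU students need extra units for DFA to succeed reliably. With many outputs, sigmoidal students need them too.

\paragraph{Scope}
All four theorems concern the equations \eqref{eq:ode}, rather than the stochastic iterates at finite $N$. The statements about repulsion cover every non-degenerate initial condition. The statements about attraction are local: we do not prove that a small random initialisation reaches the basin. The constants $c_0$ and $C_\kappa$ are far apart, and we leave open whether the threshold has a sharp constant.

\appendix

\section{Derivation of the stability conditions}\label{app:stab}

\paragraph{States of small error}
Uniqueness of the weights up to symmetry is classical \cite{sussmann}. We also need to exclude small errors at infinity.

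\begin{lemma}\label{lem:ident}
Let $K=M$. Every sequence of states with $\epsilon_g\to0$ has a subsequence converging to $(PT,0,PA)$ for some signed permutation $P$.
\end{lemma}

\begin{proof}
Realise the states by vectors $w_k\in\R^{2M}$, with the $u_m$ fixed, and put $\bar w=w/\sqrt{1+|w|^2}$. The formula $\E[g(w\cdot x)g(u\cdot x)]=\frac2\pi\arcsin(\bar w\cdot\bar u)$ of \cite{saad} gives
\[
\epsilon_g=\sum_{j\text{ odd}}c_j\Big\|\sum_kv_k\otimes\bar w_k^{\otimes j}-\sum_ma_m\otimes\bar u_m^{\otimes j}\Big\|_F^2,\qquad c_j>0.
\]
Hence $\sum_kv_k\phi(\bar w_k)-\sum_ma_m\phi(\bar u_m)\to0$, uniformly over odd polynomials $\phi$ of bounded degree and bounded coefficients.

Pass to a subsequence along which $\bar w_k\to b_k$ for each $k$. Fix $m$, and let $L$ be a linear form equal to $1$ at $\bar u_m$ and to $0$ at the other $\bar u_j$. The odd polynomial $\phi(s)=L(s)\prod_k|s-\bar w_k|^2|s+\bar w_k|^2$ vanishes at every $\bar w_k$. Since $a_m\neq0$, we obtain $\prod_k|\bar u_m-b_k|\,|\bar u_m+b_k|=0$. The $M$ pairs $\pm\bar u_m$ are distinct and $K=M$, so $b_k=\pm\bar u_{\pi(k)}$ for a permutation $\pi$. Thus $w_k\to\pm u_{\pi(k)}$. The term $j=1$ and the linear independence of the $b_k$ then give $v_k\to\pm a_{\pi(k)}$, with the same signs.
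\end{proof}

Given disjoint neighbourhoods of the minima, there is therefore an $\epsilon_*>0$ such that every state with $\epsilon_g<\epsilon_*$ lies in one of them. By continuity, a trajectory with $\limsup\epsilon_g<\epsilon_*$ eventually stays in a single one. So the last assertions of Theorems~\ref{thm:one} and~\ref{thm:many} follow once we know which minima repel.

\paragraph{The orthogonal overlap}
The vector $\zeta=\lambda-RT^{-1}\nu$ is independent of $\nu$ and has covariance $S$. By \eqref{eq:ode}, $\dot S=-\E[\delta\zeta^\top+\zeta\delta^\top]+\eta\E[\delta\delta^\top]$. Gaussian integration by parts gives the exact equation
\begin{equation}\label{eq:S}
\dot S=-BS-SB^\top+\eta\,\E[\delta\delta^\top],\qquad B_{kj}=\E\,\frac{\partial\delta_k}{\partial\lambda_j}.
\end{equation}
At a zero-error state, $B$ equals the matrix $B_*$ with entries $(F_k\cdot v_j)\,\E[g'(\lambda_k)g'(\lambda_j)]$. For $K=M$ and $T=P=I$, this is \eqref{eq:B}. Since $g$ and all its derivatives are bounded, the vector field is smooth in $(R,S,V)$, up to the boundary of the cone $S\succeq0$.

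Let $-\mathcal J$ be the Jacobian of $(\dot R,\dot V)$ with respect to $(R,V)$ at the minimum, with $S=0$ held fixed. Call a matrix \emph{positive stable} if all its eigenvalues have positive real part.

\begin{lemma}\label{lem:lin}
If $B_*$ has an eigenvalue with negative real part, the minimum is repelling. If $B_*$ and $\mathcal J$ are positive stable, it is attracting.
\end{lemma}

\begin{proof}
Let $\Phi(t,t_0)$ be the propagator of $\dot r=-B(t)r$. The last term of \eqref{eq:S} is positive semidefinite, so variation of constants gives
\begin{equation}\label{eq:comp}
S(t)\succeq\Phi(t,t_0)\,S(t_0)\,\Phi(t,t_0)^\top\qquad(t\ge t_0).
\end{equation}
In particular, $S(0)\succ0$ implies $S(t_0)\succ0$ for all $t_0$.

Suppose $B_*$ has an eigenvalue with negative real part. Choose $\mu>0$ so that $B_*+\mu I$ still has one, and has none on the imaginary axis. The inertia theorem \cite{ostrowski} gives a symmetric $H$, with a positive eigenvalue, such that $HB_*+B_*^\top H+2\mu H\prec0$. This inequality persists for $B$ on a bounded neighbourhood of the minimum, which does not depend on $\eta$. If a trajectory stays there after time $t_0$, then $\frac{d}{dt}r^\top Hr\ge2\mu\,r^\top Hr$ along $\dot r=-B(t)r$. Starting from $r^\top Hr>0$ shows that $\|\Phi(t,t_0)\|\to\infty$. By \eqref{eq:comp}, $S$ is then unbounded, a contradiction.

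For the second claim, the linearisation at $\eta=0$ is block triangular, with diagonal blocks $-\mathcal J$ and $S\mapsto-B_*S-SB_*^\top$. All its eigenvalues have negative real part. The minimum is an equilibrium for every $\eta$, and the vector field is affine in $\eta$, so the same holds for small $\eta$. A quadratic Lyapunov function gives local exponential convergence.
\end{proof}

\paragraph{The blocks of $\mathcal J$}
Let $T=P=I$, $R=I+\rho$ and $v_m=a_m+\omega_m$. To first order,
\[
e=\sum_m e^{(m)},\qquad e^{(m)}=\omega_m\,g(\nu_m)+\nu_m\sum_k\rho_{km}\,g'(\nu_k)\,a_k.
\]
The function $e^{(m)}$ is odd in $\nu_m$ and even in the other coordinates. Hence $\mathcal J$ splits into $M$ blocks, one for each $m$.

Fix $m$, and write $r_k=\rho_{km}$, $\omega=\omega_m$, $p=\sum_{k\ne m}r_ka_k$ and $q=r_ma_m$. The functions
\[
\phi_0=\sqrt\alpha\,\nu_m,\qquad\phi_1=\nu_m\,g'(\nu_m),\qquad\phi_2=g(\nu_m)
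\]
are linearly independent, so their Gram matrix $\Gamma$ is a fixed positive definite matrix. We have
\begin{equation}\label{eq:dec}
e^{(m)}=\phi_0\,p+\phi_1\,q+\phi_2\,\omega+\sum_{k\ne m}\nu_m\big(g'(\nu_k)-\sqrt\alpha\big)\,r_ka_k.
\end{equation}
The scalar functions in the last sum have squared norm $\beta$, and are orthogonal to each other and to the $\phi_i$. With $\xi_i=\Gamma_{i0}\,p+\Gamma_{i1}\,q+\Gamma_{i2}\,\omega$, block $m$ reads
\begin{equation}\label{eq:block}
\dot r_k=-F_k\cdot\xi_0-\beta D_kr_k\quad(k\ne m),\qquad
\dot r_m=-F_m\cdot\xi_1,\qquad \dot\omega=-\xi_2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By the symmetry described in Sec.~\ref{sec:few}, take $P=I$. The functions $g'(\nu_k)$ are linearly independent. By \eqref{eq:dec}, so is the family formed by all the $g(\nu_m)$ and $g'(\nu_k)\nu_m$. These are statements about functions on $\R^M$, so they hold for every $T\succ0$.

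Thus $G=\E[g'(\nu)g'(\nu)^\top]\succ0$. The matrix $B_*=\diag(F_k)\,G\diag(a_k)$ is similar to $G^{1/2}DG^{1/2}$, whose eigenvalues have the signs of the $D_k$. If some $D_k<0$, the minimum repels by Lemma~\ref{lem:lin}.

Suppose all $D_k>0$. Write $\lambda=\nu+\rho\tilde\nu$ with $\tilde\nu=T^{-1/2}\nu$, so that $\dot\rho=-\E[\delta\tilde\nu^\top]$. In these coordinates $\mathcal J=\mathcal D\mathcal H$. Here $\mathcal H\succ0$ is the Gram matrix of the functions $a_kg'(\nu_k)\tilde\nu_m$ and $g(\nu_k)$, and $\mathcal D$ is diagonal, with corresponding entries $F_k/a_k>0$ and $1$. So $\mathcal J$ and $B_*$ have positive eigenvalues, and the minimum attracts. Each permutation admits exactly one such choice of signs.
\end{proof}

\section{Derivation of the alignment criterion}\label{app:crit}

The argument follows the passivity and small-gain methods of control theory \cite{desoer}. Dot products of complex vectors are bilinear.

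\begin{proof}[Proof of Proposition~\ref{prop:crit}]
By Lemma~\ref{lem:lin}, it suffices to show that neither $\dot r=-B_*r$ nor \eqref{eq:block} has a non-zero solution proportional to $e^{zt}$ with $\re z\ge0$. For the first system, put $p=\sum_kr_ka_k$ and $\xi_0=\alpha p$. In both systems,
\begin{equation}\label{eq:rk}
(z+\beta D_k)\,r_k=-F_k\cdot\xi_0
\end{equation}
for each index $k$ that enters $p$. Therefore $p=-X(z)\xi_0$, with the $m$th term of $X(z)$ omitted in block $m$. By \eqref{eq:crit},
\begin{equation}\label{eq:loop}
\mu p=-(I+E)\,\xi_0,\qquad \|E\|\le2\varepsilon_0,\qquad\re\mu\ge0.
\end{equation}
For the first system this says $(\mu+\alpha+\alpha E)p=0$. Since $|\mu+\alpha|\ge\alpha$, we get $p=0$ when $\varepsilon_0<1/2$. Then $r=0$ by \eqref{eq:rk}.

In block $m$, eliminate $\omega$ using $z\omega=-\xi_2$. For $i,j\in\{0,1\}$ this gives
\[
\xi_i=\gamma_{i0}\,p+\gamma_{i1}\,q,\qquad
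\gamma_{ij}=\Gamma_{ij}-\frac{\Gamma_{i2}\Gamma_{2j}}{\Gamma_{22}+z}.
\]
Since $\re\,(\Gamma_{22}+z)^{-1}\le\Gamma_{22}^{-1}$, the Hermitian part of $\gamma$ dominates a Schur complement of $\Gamma$. So there are absolute constants $\gamma_\pm>0$ such that this Hermitian part is at least $\gamma_-I$, and $|\gamma_{ij}|\le\gamma_+$.

Let $\sigma=\gamma_{11}-\gamma_{01}^2/\gamma_{00}$, which is bounded by an absolute constant. We have $\sigma=s^*\gamma s$ for $s=(-\gamma_{01}/\gamma_{00},1)^\top$, so $\re\sigma\ge\gamma_-$. Consequently, for an absolute $c>0$,
\begin{equation}\label{eq:low}
|z+\sigma D_m|\ge\max\{\gamma_-D_m,\ |z|-|\sigma|D_m\}\ge c\,|\beta D_m+z|.
\end{equation}

Substitute $p=(\xi_0-\gamma_{01}q)/\gamma_{00}$ into \eqref{eq:loop} and into $zr_m=-F_m\cdot\xi_1$:
\[
(\mu+\gamma_{00}+\gamma_{00}E)\,\xi_0=\mu\gamma_{01}\,r_ma_m,\qquad
(z+\sigma D_m)\,r_m=-\frac{\gamma_{01}}{\gamma_{00}}\,F_m\cdot\xi_0 .
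\]
If $\varepsilon_0\le\gamma_-/(4\gamma_+)$, the first equation gives $|\xi_0|\le2(\gamma_+/\gamma_-)|\mu||a_m||r_m|$. The second equation and \eqref{eq:crit} then give
\[
|z+\sigma D_m|\,|r_m|\le2(\gamma_+/\gamma_-)^2\,\varepsilon_0\,|\beta D_m+z|\,|r_m|.
\]
For small $\varepsilon_0$, \eqref{eq:low} forces $r_m=0$. Then $\xi_0$, $p$, $\omega$ and the other $r_k$ vanish in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let the first $M$ units copy the teacher in the prescribed order. For almost every $F$, we can choose their signs so that all $D_k>0$, and the matrix $F_0$ formed by the last $d$ rows of $F$ is invertible. Give the last $d$ units zero incoming weights, and outgoing weights $V_0\in\R^{d\times d}$ defined by
\[
2V_0^\top F_0=\Lambda I,\qquad \Lambda=\varepsilon_0^{-1}\sum_{k\le M}|a_k||F_k|.
\]
This state has zero error.

First hold $V_0$ fixed. Since $g'(0)=\sqrt{2\alpha}$, each linear system in the previous proof changes in just two ways. It gains variables $r_0\in\R^d$ with $\dot r_0=-\sqrt2\,F_0\xi_0$, and $p$ gains the term $\sqrt2\,V_0^\top r_0$. A solution proportional to $e^{zt}$ therefore satisfies $zp=-(\Lambda I+zX(z))\xi_0$, again with the $m$th term omitted in block $m$.

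Since $|z|\le|\beta D_k+z|$, both \eqref{eq:loop} and the second inequality of \eqref{eq:crit} hold with $\mu=z/\Lambda$. These are all that the previous proof used, and it allows $\mu=0$. Hence $p$, $\omega$ and $r_1,\dots,r_M$ vanish. So does $r_0$, because $V_0$ is invertible. As in Lemma~\ref{lem:lin}, the linearisation in all variables other than $V_0$ is exponentially stable for small $\eta$.

Now let $V_0$ vary, and let $u$ be the deviation of the other variables. Every state with $u=0$ is a zero-error equilibrium. Thus $\dot u=\mathcal L(V_0)u+O(|u|^2)$ with $\mathcal L$ continuous, and $\dot V_0=O(|u|)$. A single quadratic Lyapunov function gives $|u(t)|\le Ce^{-ct}|u(0)|$ as long as $V_0$ stays near its chosen value. During that time $V_0$ moves by $O(|u(0)|)$. So for nearby initial states it never leaves, and the trajectory converges exponentially.
\end{proof}

\section{Construction of an attracting minimum}\label{app:few}

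We prove Theorem~\ref{thm:few}. Theorem~\ref{thm:one} covers $d=1$, so let $d\ge2$. Rescaling $A$ or $F$ only rescales $z$ in \eqref{eq:crit}, so we take unit variances. Here $c$ and $C$ are absolute constants that do not depend on $c_0\le1$, and ``w.h.p.''\ is uniform in $d$. Put
\[
\ell=\log M,\qquad b=\lceil\sqrt{M\ell}\,\rceil\ge d,\qquad
\tau=\begin{cases}1/(10\sqrt d)&\text{if }d\le M^{1/4},\\[2pt] \sqrt{\ell/d}\,/40&\text{if }d>M^{1/4}.\end{cases}
\]

\paragraph{Matching units to feedback vectors}
Split $\{1,\dots,M\}$ into groups of size between $b$ and $2b$. Within each group, join $F_k$ to $a_m$ if $|\cos(F_k,a_m)|\ge\tau$. We claim that w.h.p.\ each of these bipartite graphs has a perfect matching.

Suppose $d\le M^{1/4}$. Given the vector at one vertex, its edges are independent, and each is present with probability at least $9/10$. By Hoeffding's inequality, w.h.p.\ every degree exceeds half the group size. Hall's condition follows.

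Suppose $d>M^{1/4}$. W.h.p.\ the cosine between any two of the $a_m$ is at most $M^{-1/10}$ in modulus. Condition on such an $A$. Any $\lceil M^{1/20}\rceil$ of the unit vectors $\hat a_m=a_m/|a_m|$ have Gram matrix at least $I/2$, by Gershgorin's theorem. So for a standard Gaussian $f\in\R^d$, each of the corresponding $f\cdot\hat a_m$ has conditional standard deviation at least $1/2$ given the previous ones. Its modulus then exceeds $\sqrt\ell/20$ with conditional probability at least $M^{-1/100}$, for large $M$. If moreover $|f|\le2\sqrt d$, this produces an edge. Hence $f$ has no neighbour in a given set of at least $b/2$ of the $a_m$ with probability at most
\[
p_0=\exp(-M^{1/25})+e^{-d/2}.
\]
The same argument applies with $A$ and $F$ exchanged.

If a group of size $b'$ has no perfect matching, Hall's theorem gives two sets on opposite sides with no edges between them, of sizes $i\ge1$ and $b'+1-i\ge i$. There are at most $M^{2i}$ such pairs for each choice of sides. Conditioning on the side of the larger set, each pair has no edges with probability at most $p_0^i$. Since $2M\sum_{i\ge1}(M^2p_0)^i\to0$, the claim follows.

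Select the matchings from the graphs by a fixed rule. Permute and negate the rows of $F$ accordingly, so that $\cos(F_k,a_k)\ge\tau$ for all $k$. The matrices $Y_k=a_kF_k^\top/D_k$ then satisfy $\tr Y_k=1$ and $\|Y_k\|\le1/\tau$.

By Gaussian tail bounds, w.h.p.\ all $|F_k\cdot a_m|$ are at most $D_+=C\sqrt{\ell(d+\ell)}$. Also w.h.p., three quarters of the rows of each of $A$ and $F$ have norm at least $c\sqrt d$. So at least half of the $D_k$ exceed $D_-=c^2\tau d$. The ratio $\varrho=D_+/D_-$ satisfies
\begin{equation}\label{eq:rho}
\varrho\le C\ell\quad\text{if }d\le M^{1/4},\qquad\varrho\le C\quad\text{if }d>M^{1/4}.
\end{equation}

\paragraph{The matched sums are nearly isotropic}
Let $\Delta(s)=\sum_{k:\,D_k>s}(Y_k-I/d)$. We claim that w.h.p.
\begin{equation}\label{eq:Delta}
\sup_{s\ge0}\|\Delta(s)\|\le C\,\frac{\sqrt{Mb}}{\tau d}\,\sqrt{1+\ell/d}.
\end{equation}
Write $\Delta=\sum_i\Delta_i$ as a sum over groups. A matrix with at most $2b$ independent rows, uniform on the unit sphere of $\R^d$ with $d\le b$, has norm at most $C\sqrt{b/d}$ with probability at least $1-2e^{-b}$ \cite[Thm.~4.6.1]{vershynin}. Apply this to the normalised rows of $A$ and of $F$ in each group, before matching. Since $Y_k=\hat a_k\hat F_k^\top/\cos(F_k,a_k)$, w.h.p.
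\[
\|\Delta_i(s)\|\le\Lambda:=\frac{Cb}{\tau d},\qquad\tr\Delta_i(s)=0\qquad\text{for all }i\text{ and }s.
\]

Now rotate all vectors of group $i$ by a Haar orthogonal matrix $O_i$, independently across groups. This preserves the law of the data. It leaves the matchings, the signs and the $D_k$ unchanged, and replaces $\Delta_i$ by $O_i\Delta_iO_i^\top$. We may therefore condition on the unrotated data and use only the randomness of the $O_i$.

For unit vectors $u,v$, the variable $u^\top O_i\Delta_iO_i^\top v$ is centred, with sub-Gaussian norm at most $C\Lambda/\sqrt d$. Indeed, it equals
\[
(u\cdot v)\,\omega^\top\Delta_i\,\omega+\sqrt{1-(u\cdot v)^2}\;\omega^\top\Delta_i\,\omega',
\]
where $\omega$ is uniform on the unit sphere and $\omega'$ is uniform on the unit sphere of $\omega^\perp$. The first term is a centred $2\Lambda$-Lipschitz function of $\omega$. Given $\omega$, the second is a centred linear function of $\omega'$. Concentration on the sphere \cite[Thm.~5.1.4]{vershynin} bounds both.

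There are at most $M/b$ groups, so
\[
\Pr\big(|u^\top\Delta(s)v|>t\big)\le2\exp\Big(-\frac{c\,t^2\,d\,b}{M\Lambda^2}\Big).
\]
Take a union bound over the at most $9^{2d}$ pairs $(u,v)$ from a $1/4$-net, and over the at most $M$ non-empty sets $\{k:D_k>s\}$. This proves \eqref{eq:Delta}.

\paragraph{Verifying the criterion}
Fix $z$ with $\re z\ge0$, and let $\psi(s)=s/(\beta s+z)$ for $s>0$. Then $X(z)=\sum_k\psi(D_k)Y_k$. Put $\chi=\frac1d\sum_k\psi(D_k)$.

All values of $\psi$ lie in one closed quadrant and have positive real part. Moreover $|\psi(s)|$ is non-decreasing, and $|\psi(s)|/s$ is non-increasing. Since half of the $D_k$ exceed $D_-$,
\[
\re\chi>0,\qquad |\chi|\ge\frac1{\sqrt2\,d}\sum_k|\psi(D_k)|\ge\frac{M}{3\varrho d}\,|\psi(D_+)| .
\]
For $z\ne0$ we have $X(z)-\chi I=\int_0^{D_+}\psi'(s)\Delta(s)\,ds$, and
\[
\int_0^{D_+}|\psi'(s)|\,ds\le\int_0^{D_+}\frac{2|z|\,ds}{(\beta s+|z|)^2}=\frac{2D_+}{\beta D_++|z|}\le2|\psi(D_+)|.
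\]
For $z=0$ we have $X-\chi I=\Delta(0)/\beta$. In both cases $\|X-\chi I\|\le2|\psi(D_+)|\sup_s\|\Delta(s)\|$. With $\mu=1/\chi$, we conclude that
\[
\|\mu X(z)-I\|\le C\,\frac\varrho\tau\sqrt{\frac bM\Big(1+\frac\ell d\Big)},\qquad
\frac{|\mu||a_k||F_k|}{|\beta D_k+z|}=\frac{|\psi(D_k)|\,\|Y_k\|}{|\chi|}\le\frac{3\varrho d}{M\tau}.
\]
By \eqref{eq:rho}, the second bound is at most $C\ell d^{3/2}/M$, which tends to zero. The first is at most $C\ell^2M^{-1/8}$ if $d\le M^{1/4}$. If $d>M^{1/4}$, it is at most $C\sqrt{bd/(M\ell)}\le C\sqrt{c_0}$. For small $c_0$ and large $M$, Proposition~\ref{prop:crit} applies. \qed

\section{Instability of all minima}\label{app:many}

We prove Theorem~\ref{thm:many}. By Lemma~\ref{lem:lin}, it suffices to show that \eqref{eq:B} has an eigenvalue with negative real part for every signed permutation of the rows of $F$.

Rescale so that $\|A\|=1$ and $F$ has unit variance. Only the projections of the $F_k$ on the span of the $a_m$ matter. So we may assume $d=n\le M$ and $A=U\Sigma$, where $U^\top U=I_n$ and $\Sigma=\diag(\sigma_i)$ with $0<\sigma_i\le1$. In this appendix we write
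\[
B=B_*/\alpha=FA^\top+\theta D,\qquad\theta=\beta/\alpha\in(0,1),\qquad\det(I+sB)=\sum_jc_js^j .
\]
Fix $\varepsilon=\varepsilon(\kappa)>0$ so small that
\begin{equation}\label{eq:eps}
(32\kappa^2\varepsilon)^{1/(128\kappa)}\le e^{-34}.
\end{equation}
We take $C_\kappa$ large in terms of $\kappa$ and $\varepsilon$. Since $C_\kappa\sqrt{M\log M}\le n\le M$, both $n$ and $M$ are then large, and $n\ge\log M$.

\paragraph{Typical events}
Let $\mathcal G$ be the event that
\[
\|F\|\le3\sqrt M\qquad\text{and}\qquad\max_{k,m}|F_k\cdot a_m|\le n/\sqrt M.
\]
It is invariant under signed permutations of the rows of $F$. It fails with probability at most $e^{-M/2}+2M^2e^{-n^2/(2M)}$.

The matrix $G=U^\top F$ is $n\times n$ standard Gaussian. Each of the following events fails with probability at most $e^{-\varepsilon^2n^2/2}$.
\begin{enumerate}
\item[(E1)] $\tr FA^\top\le\varepsilon n^{3/2}$. This trace is a centred Gaussian of variance $\|A\|_F^2\le n$.
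\item[(E2)] $\tr\big[(FA^\top)^2\big]\ge-2\varepsilon n^2$. This trace is at least $2W$, where $W=\sum_{i<j}\sigma_i\sigma_jG_{ij}G_{ji}$. Apply Markov's inequality to $\E e^{-\varepsilon W}=\prod_{i<j}(1-\varepsilon^2\sigma_i^2\sigma_j^2)^{-1/2}\le e^{\varepsilon^2n^2/2}$.
\item[(E3)] $G=G_1+G_2$ with $\|G_1\|\le3\sqrt n$ and $\|G_2\|_F\le\varepsilon n$. The set $\{\|G\|\le3\sqrt n\}$ has probability at least $1/2$. By Gaussian isoperimetry, the distance to such a set exceeds $t$ with probability at most $e^{-t^2/2}$.
\end{enumerate}

\paragraph{Stability forces small coefficients}

\begin{lemma}\label{lem:small}
Suppose that $\mathcal G$ and (E1)--(E3) hold, and that no eigenvalue of $B$ has negative real part. Then
\begin{equation}\label{eq:small}
|c_j|\le e^{32n}(\varepsilon n)^{j/2}\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi=UU^\top$ and $Z=\Pi+\sqrt{n/M}\,(I-\Pi)$. Since $A^\top Z^{-1}=A^\top$,
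\[
ZBZ^{-1}=\Big(UG_1A^\top+\sqrt{n/M}\,(I-\Pi)FA^\top+\theta ZDZ^{-1}\Big)+UG_2A^\top .
\]
The bracket has operator norm at most $3\sqrt n+3\sqrt n+\sqrt n=7\sqrt n$. The last term has Frobenius norm at most $\varepsilon n$.

Let $z_i$ be the eigenvalues of $B$, and $x_i=\re z_i\ge0$. Read the diagonal of $ZBZ^{-1}$ in a unitary basis that makes it triangular. This gives $x_i\le7\sqrt n+t_i$ with $\sum_it_i^2\le\varepsilon^2n^2$. Multiplying by $x_i$ and using $2x_it_i\le x_i^2+t_i^2$, we get $x_i^2\le14\sqrt n\,x_i+t_i^2$.

By (E1), $\sum_ix_i=\tr B=(1+\theta)\tr FA^\top\le2\varepsilon n^{3/2}$. Therefore $\sum_ix_i^2\le29\varepsilon n^2$. By (E2),
\[
\tr B^2=\tr\big[(FA^\top)^2\big]+(2\theta+\theta^2)\sum_kD_k^2\ge-2\varepsilon n^2,
\]
so $\sum_i|z_i|^2=2\sum_ix_i^2-\tr B^2\le60\varepsilon n^2$.

Finally, $|1+w|\le\exp(\re w+|w|^2/2)$ for every complex $w$. On the circle $|s|=(\varepsilon n)^{-1/2}$ this yields $|\det(I+sB)|\le\exp(2\sqrt\varepsilon\,n+30n)\le e^{32n}$. Cauchy's estimate gives \eqref{eq:small}.
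\end{proof}

\paragraph{Small coefficients are unlikely}
We combine two standard devices. One is the rank-one identity behind single-input pole placement \cite{kailath}. The other is to reveal a Gaussian matrix one adaptively chosen direction at a time, as in \cite{bolthausen}. We arrange both so that the diagonal $D$ stays fixed.

\begin{lemma}\label{lem:anti}
The event \eqref{eq:small} has probability at most $e^{-n^2/(32\kappa)}$.
\end{lemma}

\begin{proof}
Let $J=\lfloor n/(16\kappa)\rfloor\ge n/(32\kappa)$. Relabel the units so that $|a_1|^2\ge n/(\kappa M)$. Let $f$ be the component of $F_1$ orthogonal to $a_1$. Let $F'$ and $B'$ be obtained from $F$ and $B$ by setting $f=0$. This does not change $D$. So, with $\mathbf e_1$ the first basis vector,
\[
B=B'+\mathbf e_1f^\top A^\top,
\]
where $f$ is a standard Gaussian vector in $a_1^\perp$, independent of $F'$.

Define $h_j=A^\top (B')^j\mathbf e_1$, so that $h_0=a_1$. Let $\rho_j$ be the distance from $h_j$ to the span of $h_0,\dots,h_{j-1}$, with $\rho_0=|a_1|$. The matrix determinant lemma gives the identity of power series
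\[
\det(I+sB)=\det(I+sB')\Big(1+\sum_{j\ge1}(-1)^js^{j+1}\,f\cdot h_j\Big).
\]
Given $F'$ and $f\cdot h_1,\dots,f\cdot h_{j-1}$, the coefficients $c_2,\dots,c_j$ are determined, and $c_{j+1}$ is Gaussian with standard deviation $\rho_j$. Hence
\begin{equation}\label{eq:ball}
\Pr\big[\eqref{eq:small}\big]\le e^{32nJ}\,(\varepsilon n)^{J(J+1)/4+J/2}\;\E\prod_{j=1}^J\rho_j^{-1}.
\end{equation}

It remains to bound the last expectation. Let $q_0,q_1,\dots$ be the Gram--Schmidt orthonormalisation of the $h_j$. The argument below shows inductively that $\rho_j>0$ almost surely for $j\le J$. Let $\Pi_j$ project on the span of $q_0,\dots,q_j$. Let $\mathcal F_j$ be generated by $D$ and $F'q_0,\dots,F'q_{j-1}$. The recursion
\[
(B')^{j+1}\mathbf e_1=F'h_j+\theta D\,(B')^j\mathbf e_1
\]
shows that $(B')^j\mathbf e_1$, $h_j$, $q_j$ and $\rho_j$ are $\mathcal F_j$-measurable. It also shows that
\[
h_{j+1}=\rho_j\,A^\top F'q_j+(\text{an }\mathcal F_j\text{-measurable vector}).
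\]

Given $\mathcal F_j$, the first row of $F'$ is known. The rows $F_k$ with $k\ge2$ are independent Gaussians. The covariance of $F_k$ is the projection orthogonal to $a_k,q_0,\dots,q_{j-1}$. Let $a_k'$ be the component of $a_k$ orthogonal to $q_0,\dots,q_{j-1}$. If $k\ge2$ and $a'_k\ne0$, the conditional variance of $(F'q_j)_k$ is
\[
s_k^2=1-\frac{(a_k\cdot q_j)^2}{|a_k'|^2}=\frac{|a_k|^2-|\Pi_ja_k|^2}{|a'_k|^2}.
\]
Thus $s_k^2|a_k|^2\ge|a_k|^2-|\Pi_ja_k|^2$. This also holds if $k=1$ or $a_k'=0$, because the right side then vanishes.

So the conditional covariance $A^\top\diag(s_k^2)A$ of $A^\top F'q_j$ is at most $I_n$, and its trace is at least $n/\kappa-(j+1)$. After projecting by $I-\Pi_j$, the trace is at least $n/\kappa-2(j+1)\ge n/(2\kappa)$, for $j<J$. The projected covariance therefore has at least $n'=\lceil n/(4\kappa)\rceil$ eigenvalues of size $1/(4\kappa)$ or more.

By Anderson's inequality \cite{anderson}, translating a centred Gaussian vector can only decrease its probability of lying in a centred ball. Given $\mathcal F_j$, the ratio $\rho_{j+1}/\rho_j$ thus stochastically dominates $\chi_{n'}/(2\sqrt\kappa)$, where $\chi_{n'}$ is a chi variable with $n'$ degrees of freedom. For integers $1\le p\le J\le n'/4$,
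\[
\E\chi_{n'}^{-2p}=\prod_{i=1}^p(n'-2i)^{-1}\le(2/n')^p .
\]
By the Cauchy--Schwarz inequality,
\[
\E\big[(\rho_{j+1}/\rho_j)^{-p}\,\big|\,\mathcal F_j\big]\le(32\kappa^2/n)^{p/2}.
\]
Since $\prod_{j=1}^J\rho_j=\rho_0^J\prod_{j=0}^{J-1}(\rho_{j+1}/\rho_j)^{J-j}$, successive conditioning gives
\[
\E\prod_{j=1}^J\rho_j^{-1}\le\Big(\frac{\kappa M}n\Big)^{J/2}\Big(\frac{32\kappa^2}n\Big)^{J(J+1)/4}.
\]

Insert this into \eqref{eq:ball}. The powers of $n$ cancel, leaving
\[
\Pr\big[\eqref{eq:small}\big]\le e^{32nJ}\,(\varepsilon\kappa M)^{J/2}\,(32\kappa^2\varepsilon)^{J(J+1)/4}.
\]
The middle factor is at most $e^{nJ}$. By \eqref{eq:eps} and $J\ge n/(32\kappa)$, the last factor is at most $e^{-34nJ}$. The product is at most $e^{-nJ}\le e^{-n^2/(32\kappa)}$.
\end{proof}

\paragraph{Summing over the minima}
Since $\varepsilon^2/2\le1/(32\kappa)$, Lemmas~\ref{lem:small} and~\ref{lem:anti} give
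\[
\Pr\big[\mathcal G\text{ holds and }B\text{ has no eigenvalue with negative real part}\big]\le4e^{-\varepsilon^2n^2/2}.
\]
Signed permutations of the rows preserve both $\mathcal G$ and the law of $F$. The probability that some minimum is not repelling is therefore at most
\[
e^{-M/2}+2M^2e^{-n^2/(2M)}+4\cdot2^MM!\;e^{-\varepsilon^2n^2/2}.
\]
This is at most $1/M$ when $n^2\ge C_\kappa^2M\log M$ and $C_\kappa$ is large. The lower bound on the test error follows from the remark after Lemma~\ref{lem:ident}. \qed

\end{document}
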